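\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Support Estimation with Unknown Sampling Artifacts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samples are often duplicated or lost before they are counted. Support estimation in this setting has so far required the law of the repeats to be known. We remove that requirement. Suppose that all nonzero probabilities are at least $1/k$, that each draw is replaced by at most $M$ copies according to an unknown law, and that only the final counts are observed. For every fixed $M$, we show that $\Theta(k/\log k)$ surviving draws are necessary and sufficient for estimating the support within $\eps k$, as in the noiseless case. The result extends to repeat laws with rational generating functions of degree at most $M$, a class in which the channel itself cannot be learned. We also determine the cost of guarding against artifacts. At any fixed channel of this kind, a confidence interval that is valid for the whole class can have length $\eps k$ precisely when the sample size reaches the order $k\min\{1,M^2/\log k\}$. With no restriction on the repeat law, the sample complexity is $(1+o(1))k\log\frac1{2\eps}$. The upper bounds rest on a transcendence argument: two rational channels are related by an algebraic function, while two distributions with different support sizes are related by a transcendental one.
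\end{abstract}

\section{Introduction}

The support size of a distribution whose nonzero masses are at least $1/k$ can be estimated from order $k/\log k$ samples, although such a sample may miss almost every symbol \cite{VV,WY}. The estimators that achieve this extrapolate from the numbers of symbols seen once, twice, and so on, with very large alternating coefficients. They therefore rely on each repeated observation being a true coincidence of independent draws. In sequencing data, medical records and network logs, many repeated observations are copies of a single draw.

Chien, Milenkovic and Nedich \cite{CMN} introduced support estimation under such artifacts. In their model every draw is replaced by a Poisson number of copies with known mean. Their motivation is sampling bias of unknown form, and they remark that the channel parameter could be learned along with the support. This raises a basic question. \emph{Is estimation from $o(k)$ samples still possible when the repeat law is unknown?}

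There is a classical reason for doubt. An excess of high counts may come from duplication or from unequal probabilities, and Feller \cite{Feller} pointed out that these two mechanisms can produce the same count distribution. The ambiguity already occurs for a mixture of faithful and geometric copying (Section~\ref{sec:ex}). So one cannot in general learn the channel and then invert it.

We show that the support can nevertheless be estimated at the noiseless rate. For channels of bounded complexity, the explanations of the data may disagree about the channel, the distribution and even its entropy, but they all nearly agree about the support size. Let $M$ bound the number of copies or, more generally, the degree of the generating function of the repeat law. For a fixed accuracy $\eps k$, we prove the following.
\begin{itemize}
\item The sample complexity lies between constant multiples of $k\min\{1,M^2/\log k\}$ and of $k\min\{1,M^3/\log k\}$. Thus it is $\Theta(k/\log k)$ for fixed $M$, sublinear for $M=o((\log k)^{1/3})$, and linear for $M\ge\sqrt{\log k}$.
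\item For confidence intervals that are valid over the whole class and short at a fixed true channel, the exact order is $k\min\{1,M^2/\log k\}$. This cost must be paid even if the data contain no artifacts.
\item For arbitrary repeat laws, the number of distinct observed symbols yields an asymptotically optimal estimator, including the leading constant.
\end{itemize}

\paragraph{Prior work}
In the noiseless model, the order $k/\log k$ is due to Valiant and Valiant \cite{VV}. Wu and Yang \cite{WY} sharpened it to $\frac{k}{\log k}\log^2\frac1\eps$, and the related testing problem is treated in \cite{FH,Wang}. The paper \cite{CMN} computes an estimator for a known Poisson channel by semi-infinite programming, and does not bound its sample complexity. Distribution estimation and missing mass estimation under repeats were studied in \cite{FMS,CTR}. Decompounding \cite{BG} recovers the repeat law when the law of the number of draws is known, whereas both are unknown here. We know of no earlier sublinear guarantee for support estimation with an unknown repeat law.

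Several ingredients have earlier sources. Optimizing over all populations that fit the data goes back to Efron and Thisted \cite{ET} and is used in \cite{VV}. Polyanskiy and Wu \cite{PW} analyze the unseen by propagating the smallness of a Laplace transform through a half-plane. Their method concerns convex models, and an unknown channel destroys convexity. In the last step of our main proof, a polynomial is bounded by its values on a transcendental graph, using many preimages of the points of a circle. This follows the strategy of Coman and Poletsky \cite{CP}. Our lower bound starts from the double representation of Neyman's contagious distributions \cite{Neyman,Feller}.

Section~\ref{sec:form} defines the model and the estimator. Section~\ref{sec:an} states the results and explains the arguments, and Section~\ref{sec:ex} gives examples. All theorems are proved in the Supplement.

\section{Problem formulation and a channel-blind estimator}\label{sec:form}

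Let $D_k$ be the set of distributions $P=(p_1,p_2,\ldots)$ whose nonzero masses are at least $1/k$, and let $S=S(P)\le k$ be the support size. We take $n$ independent draws $X_1,\ldots,X_n$ from $P\in D_k$. In the \emph{Poissonized model}, the number of draws is instead Poisson with mean $n$.

\textbf{The repeat channel.} Let $Q$ be a law on $\{0,1,2,\ldots\}$ with generating function $\phi_Q$. The channel replaces $X_j$ by $R_j$ copies, where the $R_j\sim Q$ are independent of each other and of the draws. As in \cite{CMN}, the observation is the histogram
\[
N'=(N_i')_{i\ge1},\qquad N_i'=\sum_j R_j\mathbf 1_{\{X_j=i\}}.
\]
A draw survives with probability $\gamma_Q=1-\phi_Q(0)$, which we assume to be positive.

Let $\cB_M$ be the class of laws on $\{0,\ldots,M\}$. Let $\cR_M\supset\cB_M$ be the class of laws for which $\phi_Q$ is a ratio of polynomials of degree at most $M$. It includes all mixtures of $M$ geometric laws and all discrete phase-type laws with $M$ states, with no bound on the mean.

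Since the deletion rate is unrestricted, we measure sample size by the expected number $n\gamma_Q$ of surviving draws. Call $(n,P,Q)$ \emph{$m$-admissible} for a class $\mathcal Q$ if $P\in D_k$, $Q\in\mathcal Q$ and $n\gamma_Q\ge m$. The sample complexity $m^*(k,\eps,\mathcal Q)$ is the infimum of the $m$ for which some estimator satisfies
\[
\mathbb P\big(|\hat S-S|\le\eps k\big)\ge0.9
\]
on all $m$-admissible triples, with exactly $n$ draws. The estimator may use $n$ but not $Q$. Ours uses neither.

\textbf{The estimator.} With the convention $0^0=1$, put
\[
\hat F(z)=\frac1k\sum_i\big(1-z^{N_i'}\big),\qquad \psi_P(s)=\frac1k\sum_i\big(1-e^{-kp_is}\big).
\]
Then $\psi_P(\infty)=S/k$. In the Poissonized model, $\E\hat F(z)=\psi_P\big(\frac nk(1-\phi_Q(z))\big)$. An \emph{explanation} of the data is a triple $(n',P',Q')$, with $n'$ real, that is $m$-admissible for $\cR_M$ and satisfies
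\begin{equation}\label{eq:expl}
\sup_{0\le z\le1}\Big|\hat F(z)-\psi_{P'}\Big(\frac{n'}k\big(1-\phi_{Q'}(z)\big)\Big)\Big|\le4k^{-1/4}.
\end{equation}
Let $\hat S_-$ and $\hat S_+$ be the smallest and largest values of $S(P')$ among all explanations. Set both to zero if there is no explanation.

\section{Estimator analysis}\label{sec:an}

A \emph{profile} is a function $\psi(s)=\int(1-e^{-xs})\,\mu(dx)$, where $\mu$ is a nonzero, finitely supported, positive measure on $(0,\infty)$. It is \emph{normalized} if $\mu$ is supported in $[1,\infty)$ and $\int x\,d\mu=1$. For $P\in D_k$, the profile $\psi_P$ is normalized. The main step is the following deterministic statement. It limits how well a rational change of variable can hide a difference in support size.

\begin{theorem}\label{thm:sep}
There is an absolute constant $C$ with the following property. Let $0<\eps\le\frac12$ and $0<a\le1$, and let $\psi_1,\psi_2$ be normalized profiles with $\psi_1(\infty)\ge\psi_2(\infty)+\eps$. Let $r_1,r_2$ be real rational functions of degrees at most $d_1,d_2\ge1$ that are finite and nonnegative on $[0,1]$, with $r_1(1)=r_2(1)=0$ and $r_1(0)\ge a$. Then
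\[
\max_{0\le z\le1}\big|\psi_1(r_1(z))-\psi_2(r_2(z))\big|\ \ge\ \exp\big(-\eps^{-C}d_1^2d_2/a\big).
\]
\end{theorem}

To see the idea, let $h=\psi_1^{-1}\circ\psi_2$. If the two compositions were equal, then $r_1=h\circ r_2$, so $h$ would be algebraic. But the gap in support sizes forces $h$ to approach a finite limit exponentially fast, which no nonconstant algebraic function does. In the quantitative version, we start from an approximate algebraic relation on an interval of length about $a$. It must be carried across about $\log(1/a)$ dyadic scales, and a constant loss at each scale would spoil the rate $k/\log k$. We avoid this loss by continuing $h$ to domains that are nearly half-planes.

Since $a$ corresponds to $m/k$ and the noise in \eqref{eq:expl} is a power of $k$, Theorem~\ref{thm:sep} yields the following guarantee.

\begin{theorem}\label{thm:up}
There is an absolute constant $C$ such that the following holds in both sampling models. Let $1\le d\le M$ and let $(n,P,Q)$ be $m$-admissible for $\cR_d$. With probability at least $1-k^{-1/4}$, we have $\hat S_-\le S\le\hat S_+$, and also $\hat S_+-\hat S_-\le\eps k$ for every $\eps\in(0,\frac12]$ such that
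\[
k\ge\eps^{-C}\qquad\text{and}\qquad m\ge\eps^{-C}\,k\,\min\Big\{1,\frac{dM^2}{\log k}\Big\}.
\]
\end{theorem}

The interval does not depend on $d$ or $\eps$. The next theorem shows that the factor $M^2$ is needed: a bounded channel can make a large population look like a noiseless sample from a small one.

\begin{theorem}\label{thm:low}
For every $\theta\in(0,\frac14)$ there are $c,M_0,k_0>0$ with the following property. Let $M\ge M_0$, $k\ge k_0$ and $0<n\le ck\min\{1,M^2/\log k\}$. Then there are a law $Q\in\cB_M$ with mean one and $\gamma_Q\ge\frac12$, and priors $\pi_1,\pi_2$ on $D_k$, such that:
\begin{enumerate}
\item[(i)] $S\ge(1-\theta)k$ under $\pi_1$, and $S\le\theta k$ under $\pi_2$;
\item[(ii)] in the Poissonized model, the histogram under $\pi_1$ with channel $Q$ and the noiseless histogram under $\pi_2$ are within total variation distance $\theta$.
\end{enumerate}
\end{theorem}

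\begin{corollary}\label{cor}
Fix $\eps\in(0,\frac12)$ and let $k$ be sufficiently large.
\begin{enumerate}
\item[(a)] For all $M\ge1$,
\[
c_\eps\, k\min\Big\{1,\frac{M^2}{\log k}\Big\}\le m^*(k,\eps,\cB_M)\le m^*(k,\eps,\cR_M)\le\eps^{-C}k\min\Big\{1,\frac{M^3}{\log k}\Big\}.
\]
\item[(b)] Fix a law $Q_0$ with rational generating function, for example the noiseless channel. In the Poissonized model, consider intervals that cover $S$ with probability at least $0.9$ on all triples that are $m$-admissible for $\cR_M$, and that have length at most $\eps k$ with probability at least $0.9$ on those with $Q=Q_0$. For all sufficiently large $M$, the infimum of the $m$ for which such an interval exists is
\[
\Theta_{\eps,Q_0}\big(k\min\{1,M^2/\log k\}\big).
\]
If $Q_0$ is bounded, the same holds with $\cB_M$ in place of $\cR_M$.
\end{enumerate}
\end{corollary}

When nothing is assumed about the channel, the leading constant can be found.

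\begin{theorem}\label{thm:all}
Let $\mathcal Q_{\rm all}$ be the class of all repeat laws. For fixed $\eps\in(0,\frac12)$ and $k\to\infty$,
\[
m^*(k,\eps,\mathcal Q_{\rm all})=(1+o(1))\,k\log\frac1{2\eps}.
\]
This is attained by adding $\frac k2e^{-m/k}$ to the number of distinct observed symbols.
\end{theorem}

\begin{remark}
Three questions remain open. The bounds in Corollary~\ref{cor}(a) differ by a factor of up to $M$. The upper bound is polynomial in $1/\eps$, against $\log^2(1/\eps)$ without noise, and we do not know whether this is necessary. Finally, our estimator is defined by a nonconvex search, and we make no claim about its running time.
\end{remark}

\section{Examples}\label{sec:ex}

Here and in the Supplement we use the bound
\begin{equation}\label{eq:poi}
\mathrm{TV}\big(\mathrm{Poisson}(\Lambda),\mathrm{Poisson}(n)\big)\le|\sqrt\Lambda-\sqrt n|\le|\Lambda-n|/\sqrt n .
\end{equation}
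It holds because the Hellinger affinity of the two laws is $\exp(-(\sqrt\Lambda-\sqrt n)^2/2)$.

\paragraph{A channel that cannot be learned.}
Let $\theta=1/50$ and $\phi_Q(z)=(1-\theta)z+\theta/(2-z)$, so that $Q\in\cR_2$. Let $P$ be uniform on $k/2$ symbols, and put $\lambda=2n/k$. In the Poissonized model, comparing generating functions shows that $N_i'$ is Poisson with a random mean $\Lambda_i$. Here $\Lambda_i$ is $(1-\theta)\lambda$ plus a sum of $\mathrm{Poisson}(\theta\lambda)$ many standard exponential variables. The total $\Lambda=\sum_i\Lambda_i$ has mean $n$ and variance $2\theta n$. By \eqref{eq:poi}, the data are within total variation distance $0.2$ of a noiseless sample from the random distribution $P'=(\Lambda_i/\Lambda)_i$. As $n\to\infty$, this distribution lies in $D_k$ with probability tending to one.

So $Q$ cannot be reliably told apart from the noiseless channel, however large $n$ is. If $n=o(k)$, then $P'$ puts mass at least $\theta-o(1)$ on $o(k)$ symbols, and its entropy falls below that of $P$ by an unbounded amount. Hence entropy cannot be estimated over $\cR_2$ from $o(k)$ samples. The support can, by Theorem~\ref{thm:up}.

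\paragraph{Unknown duplication followed by Poisson repeats.}
Suppose that an unknown channel with generating function $\phi$ of degree at most $M$ is followed by any known channel $\phi_0$, such as the Poisson repeat channel of \cite{CMN}. The overall generating function is $\phi\circ\phi_0$. It is rational of degree at most $M$ in the variable $(\phi_0(z)-\phi_0(0))/(1-\phi_0(0))$, which ranges over $[0,1]$. Theorem~\ref{thm:up} and its proof therefore apply, with explanations taken from this class of composite channels.

\paragraph{Spurious symbols.}
The proof of Theorem~\ref{thm:up} leaves a slack of $k^{-1/4}$ in \eqref{eq:expl}, and changing one count moves $\hat F$ by at most $1/k$. So the theorem remains true if an adversary alters the counts of $k^{3/4}$ symbols, including symbols outside the support.

\clearpage
\section*{Supplement}

\section{Proof of Theorem~\ref{thm:sep}}

In this section $c,C$ are positive absolute constants and $B$ is a quantity of the form $\eps^{-C}$. All three may change from line to line. Write $H=\{\Re\zeta>0\}$ and $H_r=H\cap\{|\zeta|<r\}$, and fix $\kappa=10^{-4}$.

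On $[0,\infty)$ a profile $\psi$ is increasing and concave, and both $\psi'$ and $\psi(\infty)-\psi$ are log-convex. For $s=\sigma+i\tau$ with $\sigma\ge0$, termwise estimates give
\begin{equation}\label{eq:prof}
\Re\psi(s)\ge\psi(\sigma),\qquad|\Im\psi(s)|\le\psi'(\sigma)|\tau|,\qquad|\psi(s)|\le3\psi(|s|).
\end{equation}
A normalized profile also satisfies, for $u>0$,
\begin{equation}\label{eq:norm}
\psi(\infty)-\psi(u)\le\psi'(u)\le e^{-u},\qquad|\psi''(u)|\le1/u .
\end{equation}

\subsection{Two lemmas}

The first lemma is a form of the classical two-constants theorem.

\begin{lemma}\label{lem:two}
Let $0<\ell\le\varrho$ and $E\ge0$. Let $\Phi$ be holomorphic on $H_{2\varrho}$, with $|\Phi|\le1$ there and $|\Phi|\le e^{-E}$ on $(0,\ell]$. Then $|\Phi(\zeta)|\le e^{-c_0E\ell/\varrho}$ whenever $|\zeta|\le\varrho$ and $\Re\zeta\ge\varrho/16$, where $c_0\in(0,1)$ is absolute.
\end{lemma}
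\begin{proof}
Rescale so that $2\varrho=1$. The map $\xi=\zeta/(1-\zeta^2)$ takes $H_1$ conformally onto $H$, and takes $(0,\ell]$ onto an interval containing $(0,\ell]$. The function
\[
v(\xi)=\Re\frac{\ell}{\xi+\sqrt{\xi^2-\ell^2}}
\]
is harmonic in $H\setminus(0,\ell]$, continuous on $\overline H$ and at most $1$. It vanishes on the imaginary axis and at infinity. The maximum principle gives $\log|\Phi|\le-Ev$. Finally, $v(\xi)\ge\ell\Re\xi/(2|\xi|+1)^2$, and the points in question are mapped into a fixed compact subset of $H$.
\end{proof}

The second lemma continues $f^{-1}\circ g$ to a slightly deformed half-disc. The size of the deformation is bounded independently of how many scales $f$ and $g$ involve.

\begin{lemma}\label{lem:cont}
Let $f,g$ be profiles and let $r\in(0,\infty]$. Assume that $f'(0)=1$, $f'(1)\ge1-\kappa$ and $g(2r)\le\frac18$. Then $|f'-1|\le\frac12$ on $\overline{H_1}$, so $f$ is injective there. Moreover, there is a holomorphic map $\Theta:H\to H$, real on $(0,\infty)$, such that
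\[
\Re\Theta(\zeta)\ge\Re\zeta,\qquad|\Theta(\zeta)-\zeta|\le|\zeta|/100,\qquad g(\Theta(H_r))\subset f(H_1).
\]
\end{lemma}
\begin{proof}
Write $f'(u)=\int e^{-xu}\nu(dx)$ with $\nu$ a probability measure, and put $e(u)=u-f(u)$. Then $e'$ is a profile with $e'(1)\le\kappa$. Hence $\int\min\{x,1\}\,d\nu\le2\kappa$. By \eqref{eq:prof}, we have $\Re e'\ge0$ and $|e'|\le3\kappa\le\frac12$ on $\overline{H_1}$.

Put $G(\tau)=2\int\min\{x\tau^2,1/x\}\,d\nu$ for $0\le\tau\le1$, and $G(\tau)=G(1)$ for $\tau>1$. If $u\in\overline{H_1}$ and $|\Im u|\le2\tau$ with $\tau\le1$, then
\[
\Re e(u)\ge\Re e(i\Im u)=-\int\frac{1-\cos(x\Im u)}x\,d\nu\ge-G(\tau).
\]
Suppose that
\begin{equation}\label{eq:V}
|t|<\tfrac12\quad\text{and}\quad\Re t>G(|\Im t|).
\end{equation}
Then $u\mapsto t+e(u)$ is a contraction of the closed convex set $\{u\in\overline{H_1}:|\Im u|\le2|\Im t|\}$ into itself, and its values lie in $H_1$. Its fixed point solves $f(u)=t$. So \eqref{eq:V} implies $t\in f(H_1)$.

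For $t>0$ let $w_1(t)=\sup\{\tau:G(\tau)<t\}\in(0,\infty]$. For $\sigma>0$ let $w(\sigma)=w_1(g(\sigma))/g'(\sigma)$. The function $w$ is nondecreasing. Two changes of variable give
\[
\int_0^\infty\frac{d\sigma}{w(\sigma)}\le\int_0^\infty\frac{dt}{w_1(t)}=\int_0^1\frac{G'(\tau)}\tau\,d\tau=4\int\min\{x,1\}\,d\nu\le8\kappa .
\]
Define
\[
\Theta(\zeta)=\zeta+9\int_0^\infty\frac{\zeta}{\zeta+w(\sigma')}\,d\sigma',
\]
where the integrand is zero if $w(\sigma')=\infty$. The integrand has modulus at most $|\zeta|/w$ and real part at least $|\zeta|^2/(|\zeta|+w)^2$. This proves the first two properties of $\Theta$.

Let $\zeta\in H_r$ and $\Theta(\zeta)=\sigma+i\tau$. If $|\tau|\ge w(\sigma)$, then $w\le2|\zeta|$ on $(0,\sigma]$, so the integrand has real part at least $\frac19$ there. This gives $\sigma\ge\Re\zeta+\sigma$, which is false. Hence $|\tau|<w(\sigma)$. By \eqref{eq:prof}, the point $t=g(\Theta(\zeta))$ satisfies $|\Im t|<w_1(g(\sigma))$. Therefore $G(|\Im t|)<g(\sigma)\le\Re t$. Also $|t|\le3g(2r)<\frac12$, so \eqref{eq:V} holds.
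\end{proof}

\subsection{Division into stages}

Suppose that the maximum in Theorem~\ref{thm:sep} is at most $e^{-L}$. We must show that $L\le Bd_1^2d_2/a$. Put $b=\eps a/16$. We may assume that $e^{-L/2}\le\eps b/4$, since otherwise the bound already holds.

Let $t_\infty=\psi_2(\infty)$ and $u_\infty=\psi_1^{-1}(t_\infty)$, and let $h=\psi_1^{-1}\circ\psi_2$ on $[0,\infty)$. By \eqref{eq:norm}, $\psi_1'\ge\eps$ on $[0,u_\infty]$. Likewise $\psi_1'\ge\eps/2$ on the interval $\{u\ge0:\psi_1(u)\le t_\infty+\eps/2\}$, which contains $r_1([0,1])$. Consequently,
\begin{equation}\label{eq:start}
|r_1(z)-h(r_2(z))|\le\tfrac b2e^{-L/2}\quad(0\le z\le1),\qquad\psi_2(r_2(0))\ge\tfrac{\eps a}2-e^{-L}\ge4b .
\end{equation}

Start from $t_0=b$. Given $t_j<t_\infty$, define $u_j,\sigma_j,\rho_j,\Delta_j$ by
\[
\psi_1(u_j)=\psi_2(\sigma_j)=t_j,\qquad\psi_1'(u_j+\rho_j)=(1-\kappa)\psi_1'(u_j),\qquad\Delta_j=\rho_j\psi_1'(u_j)/64 .
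\]
If $t_\infty-t_j\le2\Delta_j$, stop and set $J=j$. Otherwise put $t_{j+1}=t_j+\Delta_j$. Define the profiles
\[
f_j(u)=\frac{\psi_1(u_j+\rho_ju)-t_j}{64\Delta_j},\qquad g_j(s)=\frac{\psi_2(\sigma_j+s)-t_j}{64\Delta_j},
\]
and the lengths $\ell_0=\kappa\eps^2b/64$ and $\ell_{j+1}=\sigma_{j+1}-\sigma_j$.

We have $f_j'(0)=1$ and $f_j'(1)=1-\kappa$, so $\rho_j/64\le u_{j+1}-u_j\le\rho_j$. Log-convexity of $\psi_1'$ then gives
\[
1-\kappa\le\psi_1'(u_{j+1})/\psi_1'(u_j)\le(1-\kappa)^{1/64},\qquad\rho_{j+1}\ge\rho_j .
\]
Since $\eps\le\psi_1'(u_j)\le1$, the process stops after at most $C\log(1/\eps)$ steps. By concavity of $\psi_2$, the ratios $\ell_{j+1}/\Delta_j$ are nondecreasing and at least $1$. By \eqref{eq:norm}, $\kappa\eps\le\rho_0/u_0\le\rho_0/b$, so $\Delta_0\ge\ell_0$. In summary,
\begin{equation}\label{eq:stages}
J\le C\log(1/\eps),\qquad\Delta_{j+1}\ge\Delta_j/2,\qquad\ell_{j+1}\ge\ell_j/2\qquad(0\le j<J).
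\end{equation}

For the last stage, put $Y(s)=t_\infty-\psi_2(\sigma_J+s)$. This is a positive combination of exponentials $e^{-xs}$ with $x\ge1$. Thus $|Y(s)|\le Y(\Re s)$, and $\lambda=-Y'/Y$ is nonincreasing and at least $1$ on $[0,\infty)$.

We also have $\lambda(0)\le1/\ell_J$, and in particular $\ell_J\le1$. Indeed, if $J\ge1$, then $\ell_J\psi_2'(\sigma_J)\le\Delta_{J-1}<Y(0)$. If $J=0$, then $\ell_0\psi_2'(\sigma_0)\le b\le Y(0)$ by \eqref{eq:start}.

Let $K=200d_1$, and let $R$ be the least positive solution of $R\lambda(R)=K$. Then $\ell_J\le R\le K$, and $K/R\le\lambda(\sigma)\le K/\sigma$ on $(0,R]$. Integrating these bounds gives
\begin{equation}\label{eq:Y}
\frac{Y(\sigma)}{Y(R)}\le\Big(\frac R\sigma\Big)^K\ \ (0<\sigma\le R),\qquad\frac{Y(0)}{Y(R)}\le e\Big(\frac R{\ell_J}\Big)^K,\qquad\frac{Y(3R/4)}{Y(7R/8)}\ge e^{K/8}.
\end{equation}

\subsection{Propagation of an algebraic relation}

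Both $r_i$ are nonconstant, by the hypotheses and \eqref{eq:start}. Take the resultant in $z$ of the numerators of $u-r_1(z)$ and $s-r_2(z)$. It is a nonzero polynomial $\Pi(u,s)$, of degree at most $d_2$ in $u$ and at most $d_1$ in $s$, with $\Pi(r_1(z),r_2(z))=0$. Put $A=2Y(7R/8)$ and introduce the coordinates
\[
y=(u_\infty-u)\,\psi_1'(u_J)/A,\qquad v=(s-\sigma_J)/R .
\]
Scale $\Pi$ so that the absolute values of its coefficients as a polynomial in $(y,v)$ sum to one. Then
\begin{equation}\label{eq:Pi}
|\Pi|\le\max\{1,|y|\}^{d_2}\max\{1,|v|\}^{d_1}.
\end{equation}
Let $W(s)=\Pi(h(s),s)$ for $s\ge0$. On the open set where $g_j(s)\in f_j(H_1)$, define the holomorphic functions
\[
h_j(s)=u_j+\rho_jf_j^{-1}(g_j(s)),\qquad W_j(s)=\Pi(h_j(s),\sigma_j+s).
\]
At positive real points of this set, $h_j(s)=h(\sigma_j+s)$ and $W_j(s)=W(\sigma_j+s)$.

\paragraph{The early stages.}
Consider the polydisc
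\[
\mathcal K=\big\{|u-u_\infty|\le65(t_\infty-t_0)/\eps,\ \ |s-\sigma_J|\le10\cdot2^J\ell_J\big\}.
\]
By \eqref{eq:stages}, $t_\infty-t_0=Y(0)+\sum_{j<J}\Delta_j\le2^{J+1}Y(0)$. By \eqref{eq:Y}, it follows that $|y|\le B(R/\ell_J)^K$ and $|v|\le B$ on $\mathcal K$. Since $K\log(R/\ell_J)\le K^2/\ell_J$, we get
\[
|\Pi|\le N:=\exp\big(Bd_1^2d_2/\ell_J\big)\quad\text{on }\mathcal K .
\]
Put $T_j=(c_0/4)^j\ell_0L/2$. We claim that, for $0\le j\le J$,
\begin{equation}\label{eq:ind}
|W|\le Ne^{-T_j/\ell_j}\quad\text{on }[\sigma_j,\sigma_j+\ell_j].
\end{equation}

For $j=0$, a point $s$ of this interval has $\psi_2(s)\le2b$. By \eqref{eq:start}, it equals $r_2(z)$ for some $z\in[0,1]$. Since $u_\infty-u_0\le(t_\infty-t_0)/\eps$, we have $|\Pi(\cdot,s)|\le N$ on the disc of radius $b$ about $h(s)$. The Schwarz lemma and \eqref{eq:start} give
\[
|W(s)|=|\Pi(h(s),s)-\Pi(r_1(z),s)|\le Ne^{-L/2}.
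\]

Now assume \eqref{eq:ind} for some $j<J$. By concavity, $g_j(8\ell_{j+1})\le8g_j(\ell_{j+1})=\frac18$. Let $\Theta$ be given by Lemma~\ref{lem:cont} for $f_j$, $g_j$ and $r=4\ell_{j+1}$. For $s\in\Theta(H_r)$, the point $(h_j(s),\sigma_j+s)$ lies in $\mathcal K$, because $\rho_j\le64(t_\infty-t_0)/\eps$ and $\ell_i\le2^{J-i}\ell_J$. Hence $\Phi=W_j\circ\Theta/N$ is bounded by $1$ on $H_r$.

On the positive axis $\zeta\le\Theta(\zeta)\le2\zeta$, so $|\Phi|\le e^{-T_j/\ell_j}$ on $(0,\ell_j/2]$. Lemma~\ref{lem:two} with $\varrho=2\ell_{j+1}$ gives $|\Phi|\le e^{-T_{j+1}/\ell_{j+1}}$ on $[\ell_{j+1}/2,2\ell_{j+1}]$. The image of this interval under $\Theta$ contains $[\ell_{j+1},2\ell_{j+1}]$. This proves \eqref{eq:ind} for $j+1$.

By \eqref{eq:stages}, $T_J\ge aL/B$. So it suffices to show that $T_J\le Bd_1^2d_2$. We may therefore assume that $T_J\ge2\ell_J\log N$, and then
\begin{equation}\label{eq:last}
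|W|\le e^{-T_J/(2\ell_J)}\quad\text{on }[\sigma_J,\sigma_J+\ell_J].
\end{equation}

\paragraph{The last stage.}
We have $g_J(\infty)\le\frac1{32}$. Hence $u_\infty\in u_J+\rho_JH_1$, and Lemma~\ref{lem:cont} provides a map $\Theta$ for $f_J$, $g_J$ and $r=\infty$. If $u,u'\in u_J+\rho_JH_1$ have coordinates $y,y'$, the bound $|f_J'-1|\le\frac12$ gives
\begin{equation}\label{eq:bilip}
\tfrac12|y-y'|\le|\psi_1(u)-\psi_1(u')|/A\le\tfrac32|y-y'| .
\end{equation}
Taking $u'=u_\infty$, we see that the coordinate of $h_J(s)$ satisfies $|y|\le2|Y(s)|/A\le Y(\Re s)/Y(R)$.

For $\zeta\in H$, put $\Xi(\zeta)=\Theta\big(\zeta+\frac{R\zeta}{100(R+\zeta)}\big)$. Then
\[
|\Xi(\zeta)-\zeta|\le\frac{|\zeta|}{40},\qquad\Re\Xi(\zeta)\ge\frac R{100\,|1+R/\zeta|^2}.
\]
By \eqref{eq:Y} and \eqref{eq:Pi}, the function
\[
\Phi(\zeta)=\frac{W_J(\Xi(\zeta))}{\big(10(1+R/\zeta)\big)^{2Kd_2}\big(2(1+\zeta/R)\big)^{d_1}}
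\]
is holomorphic and bounded by $1$ on $H$. By \eqref{eq:last}, its modulus is at most $e^{-T_J/(2\ell_J)}$ on $(0,\ell_J/2]$.

If $|s-R|\le3R/4$, Rouch\'e's theorem on the circle $|\zeta-s|=R/8$ gives a solution of $\Xi(\zeta)=s$ with $|\zeta|\le2R$ and $\Re\zeta\ge R/8$. Thus $h_J$ and $W_J$ are holomorphic near the closed disc $|s-R|\le3R/4$. Lemma~\ref{lem:two} with $\varrho=2R$ yields
\begin{equation}\label{eq:small}
\delta:=\max_{|s-R|\le3R/4}|W_J(s)|\le\exp\big(Cd_1d_2-cT_J/R\big).
\end{equation}

\subsection{The transcendence estimate}

We now show that $\delta\ge C^{-d_1-d_2}$. Together with \eqref{eq:small} and $R\le200d_1$, this gives $T_J\le Cd_1^2d_2$ and proves the theorem.

For $|w|=A$, let $Z(w)$ be the number of zeros of $Y-w$ in $|s-R|\le R/2$, counted with multiplicity. There are none in $|s-R|\le R/8$, where $|Y|\le A/2$. Apply Jensen's formula on the circle $|s-R|=R/2$ and average over $w$. For the mean value $\overline Z$ of $Z$, this gives
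\[
\overline Z\,\log4\ \ge\ \frac1{2\pi}\int_0^{2\pi}\log^+\frac{|Y(R+\frac R2e^{i\alpha})|}A\,d\alpha\ \ge\ \frac13\log\frac{Y(3R/4)}A\ \ge\ \frac13\Big(\frac K8-\log2\Big).
\]
The middle step uses subharmonicity and the bound $3$ for the Poisson kernel at half the radius. Hence $\overline Z\ge K/50$.

On the circle $|s-R|=3R/4$, \eqref{eq:Y} gives $|Y|\le4^KA/2$. Jensen's formula on this circle yields $Z(w)\log\frac32\le\log(4^K+2)$, so $Z(w)\le4K$. It follows that $Z(w)\ge K/100\ge d_1+1$ on at least a fraction $1/400$ of the circle $|w|=A$. Within a suitable half-circle, we can therefore choose such points $w_0,\ldots,w_{d_2}$ with $|w_j-w_l|\ge cA|j-l|/d_2$.

The function $g_J$ is an affine function of $Y$. So $h_J$ takes a single value $u^{(j)}$ at the zeros counted by $Z(w_j)$, and $h_J-u^{(j)}$ vanishes there with the same multiplicities. Choose $d_1+1$ of these zeros, and let $\omega(v)$ be the monic polynomial whose roots are these zeros divided by $R$. The polynomial $\Pi(u^{(j)},\sigma_J+Rv)$ has degree at most $d_1$ and interpolates $W_J(Rv)$ at the roots of $\omega$, with multiplicity. Hermite's formula gives
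\[
\Pi(u^{(j)},\sigma_J+Rv)=\frac1{2\pi i}\oint_{|\xi-1|=3/4}\frac{W_J(R\xi)}{\omega(\xi)}\,\frac{\omega(\xi)-\omega(v)}{\xi-v}\,d\xi .
\]
On the contour $|\omega|\ge4^{-d_1-1}$. So the absolute values of the coefficients of this polynomial in $v$ sum to at most $C^{d_1}\delta$.

By \eqref{eq:bilip}, the coordinates $y_j$ of the points $u^{(j)}$ satisfy $|y_j|\le2$ and
\[
\prod_{l\ne j}|y_j-y_l|\ge(c/d_2)^{d_2}\,j!\,(d_2-j)!\ge C^{-d_2}.
\]
Lagrange interpolation in $y$ now bounds the sum of the absolute values of all coefficients of $\Pi$ by $C^{d_1+d_2}\delta$. That sum equals one, which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:up}}

Let $F(z)=\psi_P(\frac nk(1-\phi_Q(z)))$. Fix $z\in[0,1]$ and put $x_i=p_i(1-\phi_Q(z))$. With exactly $n$ draws, $\E z^{N_i'}=(1-x_i)^n$. The inequality
\[
0\le e^{-nx}-(1-x)^n\le nx^2e^{-nx}\le x\qquad(0\le x\le1)
\]
gives $|\E\hat F(z)-F(z)|\le1/k$. For $i\ne j$ we have $\E z^{N_i'+N_j'}=(1-x_i-x_j)^n$, so the terms of $\hat F(z)$ are nonpositively correlated. Hence $\operatorname{Var}\hat F(z)\le1/(4k)$. Both bounds also hold in the Poissonized model, where the counts are independent.

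Choose a grid of at most $k^{1/4}+2$ points, including $0$ and $1$, such that $F$ changes by at most $k^{-1/4}$ between neighbors. By Chebyshev's inequality, with probability at least $1-k^{-1/4}$ we have $|\hat F-\E\hat F|\le k^{-1/4}$ on the whole grid. Since $F$ and $\hat F$ are monotone, this implies $\sup|\hat F-F|\le3k^{-1/4}$. On this event the true triple is an explanation, so $\hat S_-\le S\le\hat S_+$.

Suppose that, on the same event, some explanation has $|S(P')-S|>\eps k/2$. Write its fitted curve and the true one as $\psi_1\circ r_1$ and $\psi_2\circ r_2$, where index $1$ refers to the larger support. Put $a=m/k$, so that $r_1(0)\ge a$. For $k\ge\eps^{-C}$, the two curves differ by at most $8k^{-1/4}\le k^{-1/5}<\eps/4$.

By \eqref{eq:norm}, they differ by at least $\eps/2-e^{-a}$ at $z=0$. Hence $a\le\log(4/\eps)$. The degrees of $r_1,r_2$ are at most $d$ and $M$ in some order, and $d^2M\le dM^2$. Theorem~\ref{thm:sep} therefore gives
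\[
\min\{a,1\}\le5(2/\eps)^CdM^2/\log k .
\]
Since $a\le\log(4/\eps)\min\{a,1\}$, this contradicts the assumption on $m$ once the constant in Theorem~\ref{thm:up} is large enough. \qed

\section{Proofs of Theorem~\ref{thm:low} and Corollary~\ref{cor}}

In this section the constants $c,C$ depend only on $\theta$, and $M$ is sufficiently large in terms of $\theta$. Passing a sample through a mixture of Poisson repeat channels gives mixed Poisson counts, which look like a noiseless sample. We truncate such a channel at degree $M$ and then correct the mixing law for the truncation.

\subsection{The channel and the first prior}

Let $V_1$ equal $1$ with probability $1-\theta$. With probability $\theta/4$, let it be drawn from the density $3x^{-4}$ on $[1,\infty)$. Otherwise let it be $0$. Then $\E V_1=1-5\theta/8$, and $V_1$ has finite variance. Write $\mathcal L(u)=\E e^{-uV_1}$.

Put $b=1/\theta$ and $a=n/(k\E V_1)$. By the choice of $c$ in the theorem, we may assume $a\le1/(3b)$. Let $U$ be uniform on $[b,3b]$, let
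\[
h(s)=\frac{1-\E e^{-Us}}{2b},
\]
and let $h_M$ be the Taylor polynomial of $h$ of degree $M$ at $0$. Define
\[
\phi(z)=1-h_M(a(1-z))/a .
\]
Then $\phi(1)=\phi'(1)=1$. Since $aU\le1$, alternating series bounds show that $a/2\le h_M(a)\le a$, and that for $1\le l\le M$ the coefficient of $z^l$ in $\phi$ satisfies
\[
\frac1{2ab}\,\E\Big[\frac{(aU)^l}{l!}\sum_{j=0}^{M-l}\frac{(-aU)^j}{j!}\Big]\ge0 .
\]
So $\phi=\phi_Q$ for a law $Q\in\cB_M$ with mean one and $\gamma_Q\ge\frac12$. A symbol drawn $\mathrm{Poisson}(aV_1)$ times has an output count with generating function $\mathcal L(h_M(s))$, where $s=a(1-z)$.

Let $Z$ be a sum of $\mathrm{Poisson}(V_1/(2b))$ many independent copies of $U$. Then $\E e^{-sZ}=\mathcal L(h(s))$, $\E Z=\E V_1$ and $0<\mathbb P(Z>0)\le\theta/2$. Apart from its atom at $0$, the variable $Z$ has a density $f_Z$ on $[b,\infty)$. We claim that
\begin{equation}\label{eq:dens}
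f_Z(x)\ge cx^{-4}\qquad(x\ge b).
\end{equation}
Integrating over $V_1/(2b)\in[j,j+\sqrt j]$ shows that there are exactly $j\ge1$ summands with probability at least $cj^{-4}$. Only $j\le x/b$ contribute at $x$. So it suffices to bound $\mathfrak u=\sum_{j\ge1}f_U^{*j}$ from below, where $f_U$ is the density of $U$. The renewal equation
\[
\mathfrak u(x)=f_U(x)+\frac1{2b}\int_{x-3b}^{x-b}\mathfrak u
\]
gives $\mathfrak u\ge1/(4b)$ on $[b,4b]$, and then on $[b,\infty)$ by induction. This proves \eqref{eq:dens}.

\subsection{The second prior}

Let $r=M/(100b)$ and $T=Mr/4=M^2/(400b)$.

\begin{lemma}\label{lem:fix}
There is a real function $g$ on $[b,\infty)$ with $|g(x)|\le Ce^{-M/4}x^{-4}$ and $\int g=\int xg=0$, such that
\[
\Big|\mathcal L(h_M(s))-\mathcal L(h(s))-\int_b^\infty e^{-sx}g(x)\,dx\Big|\le e^{-T\Re(1/s)}\qquad(\Re s\ge0,\ 0<|s|\le1).
\]
\end{lemma}
\begin{proof}
Put $\varpi(s)=M^{-2}\min\{1,|s|^2\}$ and $\cO=\{s\ne0:\Re s>-\varpi(s)\}$.

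On $\overline H$ we have $\Re h(s)\ge c\min\{1,|s|^2\}$. Near $0$ this follows from $h(s)=s-\beta s^2+O(|s|^3)$ with $\beta>0$. Elsewhere it follows because $|\E e^{-Us}|$ is less than $1$ and tends to $0$ at infinity. As $h'$ is bounded on $\Re s\ge-1$, the same bound holds on $\cO$ for large $M$. For $|s|\le2r$,
\[
|h_M(s)-h(s)|\le\sum_{j>M}(3eb|s|/M)^j\le e^{-M}\min\{1,|s|^8\}.
\]
So $\Re h_M>0$ on $\cO\cap\{|s|<2r\}$. Since $|\mathcal L'|\le1$ on $H$, the function $E=\mathcal L\circ h_M-\mathcal L\circ h$ is holomorphic on this set, and $|E(s)|\le e^{-M}\min\{1,|s|^8\}$.

Let
\[
K(s)=s^8(s+2)^{-10}e^{-bs-T/s}.
\]
On $\cO$ we have $\Re(1/s)\ge-M^{-2}$, so $|K(s)|\le C\min\{|s|^8,|s|^{-2}\}$. On $\cO\cap\{r/2<|s|<2r\}$,
\[
|E/K|\le Cr^2e^{-M+2br+2T/r}\le e^{-M/3}.
\]
Let $\Gamma$ be the arc $\cO\cap\{|s|=r\}$, oriented counterclockwise. For $s\in\cO\setminus\Gamma$, put
\[
I(s)=\frac1{2\pi i}\int_\Gamma\frac{E(\zeta)}{K(\zeta)}\frac{d\zeta}{\zeta-s},\qquad\tilde E(s)=E(s)\mathbf 1_{\{|s|<r\}}-K(s)I(s).
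\]
The jumps of the two terms across $\Gamma$ cancel, so $\tilde E$ extends holomorphically to $\cO$.

Suppose that $\Re s\ge-\varpi(s)/2$. We can deform $\Gamma$ inside $\cO$, without crossing $s$, so that it stays at distance at least $M^{-2}/4$ from $s$. This gives
\[
|I(s)|\le CM^3e^{-M/3},\qquad|\tilde E(s)|\le CM^3e^{-M/3}\min\{|s|^8,|s|^{-2}\}.
\]
For real $\tau\ne0$, Cauchy's estimates on the disc of radius $\varpi(i\tau)/8$ about $i\tau$ yield
\[
|\tilde E^{(j)}(i\tau)|\le e^{-M/4}\min\{|\tau|^{8-2j},\tau^{-2}\}\qquad(0\le j\le4).
\]

Define $g(x)=\frac1{2\pi}\int_{\mathbb R}\tilde E(i\tau)e^{ix\tau}d\tau$, which is real by symmetry. Four integrations by parts give the stated bound on $g$. For large $s\in\overline H$ we have $|\tilde E(s)|\le C|s|^{-2}e^{-b\Re s}$, so closing the contour to the right shows that $g(x)=0$ for $x<b$. By Fourier inversion, $\tilde E(s)=\int_b^\infty e^{-sx}g(x)\,dx$ on the imaginary axis. Both sides are bounded and holomorphic in $H$, so the identity holds on $\overline H$.

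Since $\tilde E(s)=O(|s|^8)$ at $0$, we get $\int g=\int xg=0$. Finally, $|E-\tilde E|=|KI|\le e^{-T\Re(1/s)}$ for $\Re s\ge0$ and $0<|s|\le1$.
\end{proof}

By \eqref{eq:dens}, adding $g(x)\,dx$ to the law of $Z$ gives a probability law when $M$ is large. Let $V_2$ have this law. It takes values in $\{0\}\cup[b,\infty)$, and
\[
\E V_2=\E V_1,\qquad\operatorname{Var}V_2\le C,\qquad\mathbb P(V_2>0)=\mathbb P(Z>0).
\]

\subsection{Comparison of the two experiments}

Consider the output count of a symbol that is drawn $\mathrm{Poisson}(aV_1)$ times and passed through $Q$. Compare it with a $\mathrm{Poisson}(aV_2)$ count. If $|z|=1$, $z\ne1$ and $s=a(1-z)$, then $\Re(1/s)=1/(2a)$. By Lemma~\ref{lem:fix}, the two generating functions differ by at most $\delta=e^{-T/(2a)}$ on the unit circle. The same bound therefore holds for their coefficients.

Both counts have mean at most $1$. Treating the values below $\lceil\delta^{-1/2}\rceil$ by the coefficient bound and the rest by Markov's inequality, we find that their total variation distance is at most $2\sqrt\delta$. If the constant $c$ in the theorem is small, then $T/(4a)\ge2\log k$. The distance between $k$ independent copies is then at most $2/k$.

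For $j=1,2$, take independent copies $V_{j,1},\ldots,V_{j,k}$ of $V_j$, with sum $\Sigma$, and set $p_i=V_{j,i}/\Sigma$. By Chebyshev's inequality, with probability $1-O(1/k)$ we have $0<\Sigma\le k$ and the support bound in (i). On that event $P\in D_k$. Let $\pi_j$ be the law of $P$ conditioned on the event.

Given the $V_{j,i}$, the counts considered above form a Poissonized sample from $P$ with mean size $a\Sigma$. We have $\E a\Sigma=n$ and $\operatorname{Var}(a\Sigma)\le Can$. By \eqref{eq:poi}, replacing $a\Sigma$ by $n$ costs at most $C\sqrt a$ in total variation. The distance in (ii) is thus at most $C\sqrt a+C/k$, which is less than $\theta$ for small $c$ and large $k_0$. This proves Theorem~\ref{thm:low}. \qed

\subsection{Proof of Corollary~\ref{cor}}

The upper bounds are Theorem~\ref{thm:up}, with $d=M$ in (a) and with $d$ equal to the degree of $\phi_{Q_0}$ in (b). For the lower bounds, fix $\theta<\min\{0.1,\frac12-\eps\}$.

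To pass to a fixed number of draws, we use $\mathrm{TV}(\mathrm{Binomial}(n,p),\mathrm{Poisson}(np))\le p$ \cite{BH}. It has the following consequence, which we call \emph{thinning}. A Poissonized experiment with mean $\lambda\le n/100$ and repeat law $Q$ is within distance $0.01$ of the experiment with exactly $n$ draws and repeat law $(1-\frac\lambda n)\delta_0+\frac\lambda nQ$. The two have the same expected number of surviving draws.

(a) For $M<M_0$, use the noiseless lower bound $c_\eps k/\log k$, which holds for every fixed $\eps<\frac12$ \cite{WY}. For $M\ge M_0$, apply Theorem~\ref{thm:low} with mean sample size $\lambda=ck\min\{1,M^2/\log k\}$, and use thinning with $n=\lceil100\lambda\rceil$. We obtain two mixtures of triples that are $(\lambda/2)$-admissible for $\cB_M$ and have the same $n$. Their data are within distance $0.12$, and their supports differ by more than $2\eps k$. An estimator with success probability $0.9$ would force the distance to be at least $0.8$. Hence $m^*\ge\lambda/2$.

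(b) Apply Theorem~\ref{thm:low} with $\lfloor M/d\rfloor$ in place of $M$ and with the largest permitted $n$. Pass both outputs through $Q_0$, which cannot increase their distance. The second channel becomes $Q_0$. The first has generating function $\phi_Q\circ\phi_{Q_0}$, so it lies in $\cR_M$, and in $\cB_M$ if $Q_0$ is bounded. Both experiments are $m$-admissible for $m=n\gamma_{Q_0}/2$.

An interval as in (b) lies below $(\theta+\eps)k$ with probability at least $0.8$ in the second experiment. It reaches $(1-\theta)k$ with probability at least $0.9$ in the first. This is impossible at total variation distance $\theta$. \qed

\section{Proof of Theorem~\ref{thm:all}}

The number of distinct observed symbols is $\hat S_{\rm c}=k\hat F(0)$. On an $m$-admissible triple, $0\le S-\E\hat S_{\rm c}\le ke^{-m/k}$ and $\operatorname{Var}\hat S_{\rm c}\le k/4$. So $\hat S_{\rm c}+\frac k2e^{-m/k}$ has error at most $\frac k2e^{-m/k}+2\sqrt k$ with probability at least $0.9$. This proves the upper bound.

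For the lower bound, fix $0<a_1<\log\frac1{2\eps}$. Choose $a_2>a_1$ so large that
\[
\beta:=\frac{1-e^{-a_1}}{1-e^{-a_2}}<1-2\eps .
\]
Note that $a_2\beta>a_1$. Put $q=1-e^{-a_2}$ and $q_j=1-e^{a_j-a_2}\in[0,q)$. The functions
\[
\phi_j(z)=\frac1{a_j}\log\frac{1-q_jz}{1-qz}=\sum_{l\ge1}\frac{q^l-q_j^l}{a_j\,l}\,z^l\qquad(j=1,2)
\]
are probability generating functions, and
\[
e^{a_j(\phi_j(z)-1)}=e^{-a_j}+(1-e^{-a_j})\frac{(1-q)z}{1-qz}.
\]

In the first experiment, $P$ is uniform on $\{1,\ldots,k\}$, there are $\mathrm{Poisson}(a_1k)$ draws, and the channel is $\phi_1$. In the second, a random set $A$ contains each of these $k$ symbols independently with probability $\beta$. The distribution $P$ is uniform on $A$, there are $\mathrm{Poisson}(a_2|A|)$ draws, and the channel is $\phi_2$.

In both experiments the $k$ counts are independent, each is positive with probability $1-e^{-a_1}$, and a positive count has the same geometric law. So the data have the same distribution. With probability tending to one, $|A|<(1-2\eps)k$ and $a_2|A|\ge a_1k$. Condition on this event and use thinning with $n=\lceil100a_2k\rceil$. We obtain two mixtures of $(a_1k)$-admissible triples whose data are within distance $0.02+o(1)$ and whose supports differ by more than $2\eps k$. Hence $m^*\ge a_1k$ for all large $k$. Letting $a_1$ increase to $\log\frac1{2\eps}$ completes the proof. \qed

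\end{document}
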